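# A Theory of Optimally Efficient Search for MDPs with Dead Ends

Claude

*Autonomous unpublished manuscript*

## Abstract

Heuristic search solves goal-oriented MDPs while expanding only part of the state space. For deterministic problems with a consistent heuristic, A\* expands essentially no more states than any optimal planner must. This paper develops the corresponding theory for MDPs with dead ends. Let $K$ be the fewest expansions with which any sound planner solves a given instance. We present a variant of LAO\* that, given the same heuristic, finds an exactly optimal policy with a number of expansions nearly linear in $K$, once action costs are slightly perturbed. With a dead-end penalty $D$, bounded branching, a fixed noise level, and a heuristic built from nominal costs, it expands $O(DK)$ states. With heuristics that depend monotonically on the actual costs, it pays an extra factor of roughly the size of the optimal policy. Both bounds are optimal up to logarithmic factors. With an infinite penalty, in contrast, every planner can be forced to expand $2^{\Omega(K)}$ states, even when all costs and all nonzero probabilities are perturbed. In this sense infinite-penalty MDPs are fundamentally harder, which answers a question of Kolobov, Mausam, and Weld. The gap disappears when every action carries a noisy risk of its own.

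## 1 Introduction

Goal-oriented MDPs are the standard model of probabilistic planning, and heuristic search is the standard way of solving large ones optimally. Algorithms such as LAO\* [Hansen and Zilberstein, 2001] and LRTDP [Bonet and Geffner, 2003] grow a set of expanded states until it contains a policy together with a proof that no other policy is better.

These algorithms lack the guarantee that makes their ancestor A\* canonical. Given a consistent heuristic, and apart from ties, A\* expands only states that *every* sound planner has to expand [Dechter and Pearl, 1985]. In an MDP this argument breaks down, because a bad action can be refuted through any one of its outcomes. Suppose a robot can take a long corridor or cut through a crowded hall, where it will be jostled at random. One sequence of bumps that ends on a staircase may rule out the hall. Such a proof is short, but the planner has to find it among exponentially many harmless sequences.

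Dead ends are therefore central to the efficiency of search. Kolobov et al. [2012] introduced the classes fSSPUDE, in which failure costs a finite penalty $D$, and iSSPUDE, in which it is infinitely bad. They found the second much slower to solve, and asked whether it is fundamentally harder or only awaits better heuristic search. Faster algorithms for goal-probability criteria followed [Steinmetz et al., 2016, Trevizan et al., 2017], but they do not tell us what the best possible algorithm can achieve.

We measure a planner by its *overhead*: the number of states it expands, divided by the number $K$ that the best planner for that very instance expands. This benchmark is known from AND/OR trees [Charikar et al., 2002] and bidirectional search [Chen et al., 2017, Bertram et al., 2026]. Published analyses for MDPs are of a different kind. They compare heuristics with each other [Hansen and Zilberstein, 2001], or count the nodes that matter to near-optimal policies [Buşoniu and Munos, 2012]. Finely tuned costs make the overhead exponential even for $D=4$ (Theorem 5). We therefore use smoothed analysis [Spielman and Teng, 2004, Becchetti et al., 2006]: the MDP is arbitrary, but its costs contain a little independent noise.

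The contributions are: (1) a parameter-free rule for choosing the state that LAO\* expands next; (2) proofs that this rule makes exact search on fSSPUDE MDPs nearly optimally efficient, whatever the size of the state space; (3) lower bounds that match these guarantees up to logarithmic factors; and (4) an exponential lower bound for iSSPUDE, together with a proof that it depends on the presence of actions that are safe or almost safe.

## 2 Background and Preliminaries

**MDPs with Dead Ends.** We consider finite MDPs with a set of goals and an initial state $s_0$. Each action $a$ belongs to one state $s_a$ and has a cost $c_a>0$ and an outcome distribution $\mathcal T_a$. A *dead end* is a state from which no goal is reachable. Some dead ends may be *flagged* by a detector. Goals and flagged dead ends are *terminal* and have no actions. We assume that $s_0$ has an action.

A *policy* $\pi$ either picks an action or gives up in each non-terminal state that it can reach from $s_0$. It always gives up in dead ends. We write $R(\pi)$ for the set of non-terminal states it reaches, and $m(\pi)$ for the total number of actions available in them. We use $\log$ for the base-2 logarithm.

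**fSSPUDE MDPs.** Here giving up or entering a flagged dead end costs $D<\infty$. Let $J^\pi$ denote expected cost. The optimal cost function $J^*$ is $0$ at goals and $D$ at flagged dead ends. Elsewhere it is the unique solution of

$$J(s)=\min\Big\{D,\ \min_{a:\,s_a=s}\big[c_a+F_a(J)\big]\Big\},\qquad F_a(J)=\sum_{s'}\mathcal T_a(s')J(s') \tag{1}$$

[Bertsekas, 1995, Kolobov et al., 2012].

**iSSPUDE MDPs.** Here an optimal policy maximizes the goal probability $P^\pi(s_0)$ and, subject to that, minimizes the expected cost of the trajectories that reach a goal.

We single out a subclass. An iSSPUDE MDP is *hazardous* if every action $a$ leads to a flagged dead end with some probability $1-e^{-c_a}>0$, and follows $\mathcal T_a$ otherwise. In this subclass $c_a$ denotes the action's *hazard*; ordinary costs will turn out to be irrelevant. Put $J^\pi=-\ln P^\pi$. Then $J^*=-\ln P^*$ is the unique solution of Equation 1 with

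$$D=\infty,\qquad F_a(J)=-\ln\sum_{s'}\mathcal T_a(s')e^{-J(s')},$$

since the corresponding operator on $e^{-J}$ is a contraction.

Sections 3–5 treat fSSPUDE and hazardous MDPs together, and call a policy optimal if it minimizes $J^\pi(s_0)$. In both models $F_a$ is strictly increasing in the value of each outcome of $a$. We set

$$L=D\ \text{ for fSSPUDE MDPs},\qquad L=1\ \text{ for hazardous MDPs}.$$

**Heuristics and Planners.** A heuristic $h$ takes values in $[0,D]$, equals $J^*$ at terminal states, and is finite elsewhere. We always assume it to be *consistent*: $h(s_a)\le c_a+F_a(h)$ for all $a$. Without consistency, exponential overhead is unavoidable even in deterministic search [Helmert et al., 2019]. For iSSPUDE, the heuristic is a consistent upper bound $\hat P=e^{-h}$ on $P^*$, and the heuristic for ordinary costs is taken to be $0$.

A planner initially knows $s_0$ and may *expand* any non-terminal state it knows. This reveals the state's actions with their parameters and outcomes. For each outcome it also reveals the heuristic value and whether the outcome is terminal.

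A deterministic planner is *sound* if, on every MDP of its class and with every consistent heuristic, it returns an optimal policy $\pi$ after expanding at least $R(\pi)$. A randomized sound planner is a distribution over deterministic ones.

**Definition** For an MDP with a heuristic, $K$ is the smallest number of states that any deterministic sound planner expands on it.

The planner that attains $K$ may be tailored to the instance, including any noise in it.

**Optimistic Costs.** For a set $E$ of non-terminal states, let $J_E$ satisfy Equation 1 on $E$ and equal $h$ elsewhere. It is the optimal cost function of the problem that stops, with value $h$, upon leaving $E$. It is nondecreasing in $h$ and in every $c_a$. Consistency and the monotonicity of Value Iteration give

$$h\le J_E\le J^*,\qquad J_E(s_a)\le c_a+F_a(J_E)\quad\text{for every action } a. \tag{2}$$

A *greedy* policy for $E$ picks a minimizer of Equation 1 in each state of $E$, and gives up if that is a minimizer. Its *tips* are the non-terminal states outside $E$ at which its run from $s_0$ can stop. A greedy policy without tips is optimal. LAO\* repeatedly expands some tip until none remains.

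## 3 Certificates of Optimality

We first describe $K$ without reference to planners.

**Definition** A set $C$ of non-terminal states is a *certificate* for a policy $\pi$ if $R(\pi)\subseteq C$ and $J_C(s_0)=J^\pi(s_0)$.

Since $J_C\le J^*\le J^\pi$, such a $\pi$ is optimal. Moreover,

$$J_C=J^\pi\quad\text{on } R(\pi). \tag{3}$$

Indeed, suppose equality holds at $s$ and $\pi(s)=a$. Then $J_C(s)\le c_a+F_a(J_C)\le c_a+F_a(J^\pi)=J^\pi(s)$, which forces equality at all outcomes of $a$.

**Theorem 1.** *The states expanded by a sound planner form a certificate for the policy it returns, and $K$ is the size of a smallest certificate.*

*Proof.* We adapt the adversary argument of Dechter and Pearl. Suppose the planner expands $E$ and returns $\pi$. Delete the states it never saw. Give each remaining non-terminal state $t\notin E$ a single action to a goal, with $c_a=h(t)+\epsilon$. The heuristic stays consistent and the planner's run is unchanged, so $\pi$ is optimal in the new MDP. There $\pi$ has its old value, while the optimum is at most $J_E(s_0)+\epsilon$. Letting $\epsilon\to0$ gives $J^\pi(s_0)=J_E(s_0)$.

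Conversely, let $C$ be a certificate. A planner can expand the part of $C$ that is reachable from $s_0$ within $C$, stop if what it sees is a certificate, and search exhaustively otherwise. This planner is sound. □

How easily a certificate can be found depends on how narrowly it rules out the alternatives.

**Definition** The *slack* of an action under $C$ is
$$\Delta_C(a)=c_a+F_a(J_C)-J_C(s_a)\ \ge 0,$$
taken to be $\infty$ if $F_a(J_C)=\infty$. For $\delta>0$, the *$\delta$-core* $Z_\delta(C)$ is the set of non-terminal states reachable from $s_0$ using only actions of slack less than $\delta$.

## 4 Heuristic Search with Credits

Our algorithm, CLAO\* (Credit LAO\*), does not know any certificate. It lets each tip earn credit in proportion to its importance to the current greedy policy, and expands a state once it has earned a full unit. Credit is kept when the greedy policy changes. Set $w(t)=1$ for fSSPUDE MDPs and $w(t)=\hat P(t)$ for hazardous ones.

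---

**Input:** an MDP and a consistent heuristic $h$
**Output:** an optimal policy rooted at $s_0$

Start with $E=\emptyset$ and all credits at $0$. Repeat:

1. Compute $J_E$ and a greedy policy $\rho$. If $\rho$ has no tips, return it.
2. For each tip $t$, let $\mu(t)=w(t)\cdot\Pr[\text{the run of }\rho\text{ from }s_0\text{ stops at }t]$.
3. Raise the credit of every tip $t$ at rate $\mu(t)$ until some tip has credit $1$.
4. Expand one such tip and add it to $E$.

**Algorithm 1:** CLAO\*

---

Each round solves one explicit MDP and one linear system. Weighting states by reach probability goes back to RTDP and Bounded RTDP [Barto et al., 1995, McMahan et al., 2005]. The credits follow the primal-dual method for covering problems [Bar-Yehuda and Even, 1981].

**Theorem 2.** *For every certificate $C$ and every $\delta>0$, the number $N$ of states that CLAO\* expands satisfies*
$$N\le |Z_\delta(C)\setminus C|+\Big(1+\frac L\delta\Big)|C|.$$

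*Proof.* Fix a round. Let $\alpha$ be the total rate of the tips in $C$, and $\beta$ the total rate of the tips outside $C\cup Z_\delta(C)$. We claim that

$$\delta\beta\le L\alpha. \tag{4}$$

Run $\rho$ from $s_0$ until it gives up or reaches a tip or a terminal state, and call the last state $X$. The run has finite expected length, since all $c_a$ are positive. Let $I$ indicate that it executes an action of slack at least $\delta$. If $X$ is a tip outside $Z_\delta(C)$, then $I=1$. Note also that $J_E(s_0)\le J^*(s_0)=J_C(s_0)$.

In an fSSPUDE MDP, summing along the run gives
$$J_E(s_0)=\mathbb E\Big[\sum c_a+J_E(X)\Big],\qquad J_C(s_0)=\mathbb E\Big[\sum\big(c_a-\Delta_C(a)\big)+J_C(X)\Big].$$
Hence $\delta\beta\le\delta\,\mathbb E[I]\le\mathbb E[J_C(X)-J_E(X)]$. The last difference is $0$ at terminal states and at tips outside $C$. It is at most $0$ where $\rho$ gives up, and at most $D$ at tips in $C$. This proves (4).

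In a hazardous MDP, put $P_E=e^{-J_E}$ and $P_C=e^{-J_C}$. Executing $a$ multiplies the expectation of $P_C$ by $e^{-\Delta_C(a)}$. So $P_C$ of the current state, scaled by $e^\delta$ once an action of slack at least $\delta$ has been executed, is a bounded supermartingale. Therefore
$$\mathbb E[P_E(X)]=P_E(s_0)\ge P_C(s_0)\ge\mathbb E[e^{\delta I}P_C(X)]\ge\mathbb E[P_C(X)]+\delta\beta.$$
The difference $P_E(X)-P_C(X)$ is at most $w(X)$ at tips in $C$, and at most $0$ otherwise. This again proves (4).

No state ever holds more than one unit of credit. Thus $C$ receives at most $|C|$ units, and $Z_\delta(C)\setminus C$ at most $|Z_\delta(C)\setminus C|$. By (4), all other states together receive at most $(L/\delta)|C|$. Every expanded state holds one unit, and the bound follows. □

For fSSPUDE, the proof uses $L=D$ only as an upper bound on $J^*-h$. Any other fixed bound on the heuristic's error can replace it, here and in Section 5. In particular, these results cover ordinary stochastic shortest path MDPs with positive costs.

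## 5 Optimal Efficiency under Noise

Theorem 2 helps only if some nearly smallest certificate has a small core. We now show that noise makes this true.

**Definition** An MDP is *$\phi$-smooth* if its parameters $c_a$ are independent random variables with densities at most $\phi$. Its states, terminal states, distributions $\mathcal T_a$, and penalty are fixed and arbitrary.

This is the noise model of Beier and Vöcking [2006]. Adding a uniform number from $[0,1/\phi]$ to each cost is an example. The noise is drawn once, before planning, and both $N$ and $K$ refer to the resulting MDP.

A $\phi$-smooth MDP almost surely has a unique optimal policy $\pi^*$. Otherwise, two choices tie in Equation 1 at a state that is not a dead end, and one of them is an action $a$. Then $J^*$ equals the optimal cost function $J'$ of the MDP without $a$, so $c_a=J'(s_a)-F_a(J')$. The right side does not depend on $c_a$, so this event has probability $0$.

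### 5.1 Heuristics for Nominal Costs

Call a fixed heuristic *nominal* if $c_a=\bar c_a+\xi_a$, where $\bar c_a$ is a constant, $\xi_a\ge0$, and $h$ is consistent for the parameters $\bar c_a$. An MDP has *branching $b$* if every state has at most $b$ actions and at most $b$ non-terminal successors in total.

**Theorem 3.** *Consider a $\phi$-smooth MDP with branching $b$ and a nominal heuristic. For every $\eta\in(0,1)$, with probability at least $1-\eta$,*
$$N\le(1+2b+120\,b^3\phi L)\,K+b\log(2/\eta).$$

*Proof.* Let $\delta=1/(120b^3\phi)$. Call a state *flat* if one of its actions has $\xi_a<\delta$. States are flat independently, each with probability at most $p=1/(120b^2)$.

Call a set of non-terminal states *rooted* if all its members are reachable from $s_0$ within the set. A rooted set of size $u$ is determined by recording which successors are added at each step of a breadth-first traversal. So there are at most $\binom{bu}{u-1}\le(eb)^u$ such sets. The probability that one of them is at least half flat is at most
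$$(eb)^u\,2^u\,p^{u/2}\le2^{-u}.$$
With probability at least $1-\eta$, therefore, no rooted set of size at least $\log(2/\eta)$ is at least half flat. Assume this event.

Let $C$ be the set expanded by a planner that attains $K$. It is a rooted certificate. If $s_a\notin C$, then
$$\Delta_C(a)\ge c_a+F_a(h)-h(s_a)\ge\xi_a.$$
So an action of slack less than $\delta$ belongs to a state that is in $C$ or is flat.

Let $U$ consist of $C$ and the flat states of $Z_\delta(C)$. Then $U$ is rooted, and every state of $Z_\delta(C)\setminus C$ is a successor of a state in $U$. If $|U|\ge2K$, at least half of $U$ is flat. Hence $|U|\le\max\{2K,\log(2/\eta)\}$. Since $|Z_\delta(C)\setminus C|\le b|U|$, Theorem 2 completes the proof. □

For fixed $b$, $\phi$, and $D$, the overhead is thus a constant.

The choice of tip matters here. Let $h=0$ on non-terminal states and $D=12n+12$. Give $s_0$ a direct action to a goal, with cost in $[4n+3,4n+4]$, and let all other costs lie in $[1,2]$. A second action at $s_0$ enters, with probability $1/3$, a chain of $n$ states that ends in a flagged dead end. Otherwise it enters a binary tree of depth $2n$ whose leaves are goals.

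Expanding $s_0$ and the chain refutes the second action, so $K\le n+1$. With uniformly drawn costs, CLAO\* expands $O(n^2)$ states with high probability. However, the second action stays greedy until the whole chain is expanded, and two familiar rules fail:

- If the tree's nodes are coin flips, expanding all tips in every round expands its first $n$ levels.
- If they are deterministic choices, expanding the most probable tip performs uniform-cost search in the tree, which also expands its first $n$ levels.

### 5.2 Heuristics for Actual Costs

A nominal heuristic cannot be perfect, because it ignores the noise. We now let the heuristic see the noise. Call $h$ *monotone* if it is a measurable function of the vector $c$, on a box containing all possible values of $c$, that is consistent for each $c$ and nondecreasing in each $c_a$. Examples are the optimal cost in the all-outcomes determinization, capped at $D$, and $J^*$ itself. We also drop the bound on branching.

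**Theorem 4.** *Consider a $\phi$-smooth MDP with a monotone heuristic, and let $m=m(\pi^*)$. For every $\eta\in(0,1)$, with probability at least $1-\eta$,*
$$N\le 2K\Big(1+\frac{4\phi L\,m\,\log^2(2m)\,\log^2(4K)}{\eta}\Big).$$

The proof is related to the isolation lemma [Mulmuley et al., 1987] and to the gap bounds of Beier and Vöcking [2006]. Those bounds pay a factor equal to the number of random variables, which here is the number of actions in the entire MDP. The following lemma replaces that number with $m$.

Order all policies by $J^\pi(s_0)$, breaking ties in a fixed way. Let $\pi_a$ be the first policy that does not use $a$. It does not depend on $c_a$. Call $a$ *relevant* if $s_a\in R(\pi_a)$.

**Lemma 1.** *For every $c$ and every integer $r$, at most $r$ relevant actions have $m(\pi_a)\le r$.*

*Proof.* Suppose there is such an action. Let $\sigma$ be the first policy with $m(\sigma)\le r$, and consider any relevant $a$ with $m(\pi_a)\le r$. If $\sigma$ uses $a$, then $s_a\in R(\sigma)$. If it does not, then each of $\sigma$ and $\pi_a$ is a candidate in the definition of the other. Thus $\sigma=\pi_a$, and again $s_a\in R(\sigma)$. So all these actions are available in $R(\sigma)$, and there are at most $m(\sigma)\le r$ of them. □

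Say that $\pi$ *rejects* $a$ if $s_a\in R(\pi)$ and $\pi$ does not use $a$. The *margin* of a certificate $C$ for $\pi$ is the least slack of a rejected action, or $\infty$ if there is none. If the margin is at least $\delta$, then $Z_\delta(C)\subseteq R(\pi)\subseteq C$.

Let $\Gamma_k(\pi)$ be the largest margin among certificates for $\pi$ of size at most $k$, whenever such a certificate exists.

**Lemma 2.** *Fix $\pi$, an action $a$ that it rejects, an integer $k$, a number $\delta>0$, and all parameters except $x=c_a$. Let $Y$ be the set of $x$ at which*
$$\Gamma_k(\pi)=\Delta_C(a)<\delta$$
*for some certificate $C$ for $\pi$ of size at most $k$. Then $Y$ has Lebesgue measure at most $\delta$.*

*Proof.* As $x$ grows, $J^\pi$ is constant, while $J_C$ is nondecreasing and bounded by $J^\pi$ on $R(\pi)$. So a certificate for $\pi$ remains one. By (3), the slack of each rejected action $a'$ is then
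$$c_{a'}+F_{a'}(J_C)-J^\pi(s_{a'}).$$
This is nondecreasing in $x$, and for $a'=a$ it grows at least as fast as $x$.

Consequently, $\Gamma(x)=\Gamma_k(\pi)$ is nondecreasing, and the set $W$ on which it is defined and lies in $[0,\delta)$ is an interval. Write $Y$ as a finite union of sets $Y_C$, one for each $C$. Any two points $x<y$ of $Y_C$ satisfy $\Gamma(y)-\Gamma(x)\ge y-x$.

A monotone function is differentiable almost everywhere, and $Y_C$ has only countably many isolated points. Hence $\Gamma'\ge1$ almost everywhere on $Y$. The measure of $Y$ is therefore at most $\int_W\Gamma'\le\delta$. □

*Proof of Theorem 4.* For integers $r\ge1$ and $j\ge0$, put
$$\delta(r,j)=\frac{\eta}{4\phi\,r\log^2(2r)\,(j+1)^2}.$$
Let $B_{a,j}$ be the event that $a$ is relevant and that $c_a$ lies in the set $Y$ of Lemma 2 for $\pi=\pi_a$, $k=2^j$, and $\delta=\delta(m(\pi_a),j)$. Neither relevance nor $Y$ depends on $c_a$. Conditioning on the other parameters gives
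$$\Pr[B_{a,j}]\le\phi\,\mathbb E\big[\mathbf 1\{a\text{ is relevant}\}\;\delta(m(\pi_a),j)\big].$$

By Lemma 1, the $r$-th smallest value of $m(\pi_a)$ among relevant actions is at least $r$. Since $\delta(r,j)$ decreases in $r$,
$$\sum_{a,j}\Pr[B_{a,j}]\le\frac\eta4\sum_{r\ge1}\frac1{r\log^2(2r)}\sum_{j\ge0}\frac1{(j+1)^2}\le\eta.$$
Both series are less than $2$; for the first, group the terms with $2^i\le r<2^{i+1}$.

Now suppose that no $B_{a,j}$ occurs and that $\pi^*$ is unique. Take $j=\lceil\log K\rceil$. By Theorem 1, $\Gamma_{2^j}(\pi^*)$ is defined. If it were less than $\delta(m,j)$, it would equal the slack of a rejected action $a$ under a certificate of size at most $2^j$. Then $\pi_a=\pi^*$, and $B_{a,j}$ would occur.

So some certificate of size at most $2^j\le2K$ has margin at least $\delta(m,j)$. Apply Theorem 2 to it and use $j+1\le\log(4K)$. □

## 6 The Case of a Finite Penalty

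For fSSPUDE MDPs and constant $\eta$, Theorems 3 and 4 bound the overhead by $O(b+b^3\phi D)$ and $\tilde O(1+\phi Dm)$, respectively. We now show that the noise, the factor $D$, and the factor $m$ are all needed.

Several lower bounds use one family of MDPs. Like the construction of Helmert et al. [2019], it hides a special leaf in a tree.

**Definition** In the MDP $H_n$, the state $s_0$ has two actions. The action *safe* leads to a goal and has cost in $[2n+5,2n+6]$. The action *risky* leads to the root of a complete binary tree of depth $n$. Each inner node has one action, which moves to either child with probability $1/2$. Each leaf has one action, which leads to a goal. All costs other than that of *safe* lie in $[1,2]$. The MDP $H_{n,z}$ differs only at the leaf $z$, whose action leads to a flagged dead end with probability $1/2$. The heuristic is $h=0$ on non-terminal states.

**Lemma 3.** *Consider a version of this family in which only the expansion of $z$ distinguishes $H_{n,z}$ from $H_n$, and every optimal policy of $H_n$ reaches all leaves. Then for every randomized sound planner there is a $z$ such that, with probability at least $1/2$, it expands more than $2^{n-1}$ states of $H_{n,z}$.*

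*Proof.* Fix the noise and the planner's coins. On $H_n$ the planner expands all leaves in some order. On $H_{n,z}$ it behaves identically until it expands $z$. A uniformly random $z$ is in the second half of that order with probability $1/2$. Averaging yields a fixed $z$. □

**Theorem 5.** *In each of the following settings, for every $n\ge1$ and every randomized sound planner, there is an fSSPUDE MDP with branching $2$ and $K\le n+2$ on which the planner expands more than $2^{n-1}$ states with probability at least $1/2$.*

*(a) There is no noise, and $D=4$.*

*(b) The MDP is $1$-smooth, the heuristic is nominal, and $D=D_n:=(2n+7)2^{n+1}$. The overhead is thus $\Omega(D/\log^2D)$.*

*Proof.* Let $C$ consist of $s_0$ and the $n+1$ nodes on the path to $z$.

For (b), draw the costs uniformly from their intervals. In $H_n$, taking *risky* costs at most $2n+4$ in total, so Lemma 3 applies. In $H_{n,z}$ we have $J_C(z)\ge D/2$. Each node on the path has at least half the value of its child, so the root has value at least $2n+7$. Thus $C$ certifies *safe*.

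For (a), modify the family. An inner action costs $1$ and moves to each child with probability $1/4$, and to a goal otherwise. A leaf action costs $2$, *risky* costs $1$, and *safe* costs $3+4^{-n}$. The heuristic is $2$ on the tree and $0$ at $s_0$, which is consistent. In $H_n$, *risky* has value $3$, so Lemma 3 applies. In $H_{n,z}$ we have $J_C(z)=4$, which gives *risky* the optimistic value $3+2\cdot4^{-n}$. Again $C$ certifies *safe*. □

The next theorem matches Theorem 4 in $\phi$, $D$, $m$, and $K$ simultaneously, up to the logarithms.

**Theorem 6.** *Let $\phi\ge1$ and $D\ge8$, and let $k\ge q\ge16$ be integers. For every randomized sound planner there is a $\phi$-smooth fSSPUDE MDP with a monotone heuristic on which, with probability at least $1/2$, we have $m=q+1$ and $k/24\le K\le3k$, and the planner expands at least $2^{-18}\phi DmK$ states.*

*Proof.* Put $\epsilon=16/(\phi q)\le1$ and $\ell=\lfloor kD/(8\epsilon)\rfloor$. Then $\ell\ge k$, and $\ell\ge kD/(16\epsilon)\ge q^2/32$. Every non-terminal state has one action.

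- At $s_0$ the cost is uniform in $[1,1+1/\phi]$. The action leads to a goal with probability $1/2$, and otherwise to a uniformly random one of $s_1,\dots,s_q$.
- At $s_i$ the cost is $D/2+x_i$, with $x_i$ uniform in $[0,1/\phi]$. The action leads to a uniformly random one of $t_1,\dots,t_\ell$.
- At $t_j$ the cost is $D/2-\epsilon+y_j$, with $y_j$ uniform in $[-1/(2\phi),1/(2\phi)]$. For $k$ *flawed* indices $j$ the action leads to a flagged dead end. For the others it leads to a goal.

Let $h(t_j)$ be the cost of the action at $t_j$, and let $h=0$ at $s_0,\dots,s_q$. This heuristic is consistent and monotone. Expanding a flawed state raises its value by an amount in $[D/4,3D/4]$. Expanding any other $t_j$ changes nothing.

Let $\bar y$ be the average of the $y_j$, and let $\mathcal G$ be the event that $\min_ix_i\le\epsilon/4$ and $|\bar y|\le\epsilon/4$. The first condition fails with probability $(1-4/q)^q\le e^{-4}$. By Chebyshev's inequality, the second fails with probability at most $q^2/(192\ell)\le1/6$. So $\Pr[\mathcal G]\ge3/4$.

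After $f$ flawed states have been expanded, the optimistic value of the action at $s_i$ is
$$D+x_i-\epsilon+\bar y+\theta,\qquad \frac{fD}{4\ell}\le\theta\le\frac{3fD}{4\ell}. \tag{5}$$
Assume $\mathcal G$. For $f=k$ we have $\theta\ge2\epsilon$, so (5) exceeds $D$. The unique optimal policy therefore acts at $s_0$ and gives up at $s_1,\dots,s_q$. Hence $m=q+1$ and $K\le1+q+k\le3k$.

By (3), every certificate makes (5) at least $D$ for all $i$. For the smallest $x_i$ this requires $\theta\ge\epsilon/2$, and hence $f\ge2\epsilon\ell/(3D)\ge k/24$.

Now choose the flawed indices uniformly at random, independently of the costs. Among the first $\lfloor\ell/96\rfloor$ states $t_j$ that the planner expands, the expected number of flawed ones is at most $k/96$. By Markov's inequality, that number reaches $k/24$ with probability at most $1/4$. So with probability at least $1/2$, the event $\mathcal G$ holds and the number of expansions is at least
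$$\frac{\ell}{96}\ge\frac{\phi Dqk}{24576}\ge2^{-18}\phi DmK.$$
Averaging fixes the flawed indices. □

When each state has a bounded number of actions, $m=O(K)$. Theorem 4, together with Theorem 6 for $k=q$, then shows that the optimal bound in terms of $K$ alone is $\tilde\Theta(\phi DK^2)$.

## 7 The Case of an Infinite Penalty

### 7.1 Lower Bounds for iSSPUDE MDPs

Noise repairs the example of Theorem 5(a) because that example rests on a near-tie. Under an infinite penalty no near-tie is needed, since any risk outweighs any difference in cost.

**Theorem 7.** *For every $n\ge1$ and every randomized sound iSSPUDE planner, there is a $z$ such that $H_{n,z}$ has $K\le n+2$ and $m=2$, while the planner expands more than $2^{n-1}$ states with probability at least $1/2$. This holds under any distribution of the costs within their intervals, and of the nonzero outcome probabilities, provided it does not depend on $z$ and keeps those probabilities nonzero.*

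*Proof.* In $H_n$, both actions at $s_0$ lead to a goal with certainty, and *risky* is cheaper. So Lemma 3 applies. In $H_{n,z}$, expanding $s_0$ and the path to $z$ shows that *risky* fails with positive probability, whatever the unexpanded states look like. A sound planner may then return *safe*. □

All dead ends in this family are flagged, so even a perfect dead-end detector does not help. They are also avoidable; an initial coin flip makes them unavoidable without affecting the argument.

The exponential order is tight. With branching $b\ge2$, breadth-first search covers the best planner's expansions within $b^K$ steps, and it can stop as soon as its observations force an answer.

One might hope that an algorithm that reads a compact description of the MDP could do better. This is unlikely.

**Theorem 8.** *Let an iSSPUDE MDP be given by a circuit that computes transitions, heuristic values, and a unit interval for each cost. The costs are drawn independently and uniformly from these intervals, and are supplied by an oracle. Suppose some algorithm never errs and, with probability at least $1/2$, finds an optimal action at $s_0$ in time polynomial in $K$ and the circuit size. Then NP = RP.*

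*Proof.* Given a Boolean formula on $n$ variables, identify the leaves of $H_n$ with its assignments. Give every satisfying assignment the flaw of $H_{n,z}$. This MDP has a circuit of polynomial size, and the bits of its costs can be drawn on demand.

If the formula is satisfiable, then *safe* is the optimal action and $K\le n+2$. Otherwise *safe* is not optimal. Run the algorithm for the time allotted to $K=n+2$, and accept exactly if it returns *safe*. □

### 7.2 Heuristic Search for Hazardous MDPs

The tree in $H_{n,z}$ can be traversed without risk, so an exponentially unlikely flaw decides the problem. If every action has a noisy risk of its own, efficient search becomes possible again, and the inverse scale of that noise takes the place of the penalty.

**Theorem 9.** *On a $\phi$-smooth hazardous MDP with arbitrary positive action costs, CLAO\* almost surely returns an iSSPUDE-optimal policy, and Theorems 3 and 4 hold with $L=1$. Conversely, for arbitrarily large $\phi$, every randomized sound planner has overhead $\Omega(\phi/\log^2\phi)$ with probability at least $1/2$ on some such MDP with branching $2$ and a nominal heuristic.*

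*Proof.* CLAO\* maximizes the goal probability. By Section 5 the maximizer is almost surely unique, so the secondary criterion never comes into play. Theorems 3 and 4 were proved for this model as well.

For the converse, give each action of $H_n$ and $H_{n,z}$ a hazard drawn uniformly from its cost interval and divided by $D_n$. Then $\phi=D_n$. In $H_n$, *risky* succeeds with probability at least $e^{-(2n+4)/D_n}$, which beats *safe*. So Lemma 3 applies. In $H_{n,z}$, expanding $s_0$ and the path to $z$ bounds the success probability of *risky* by
$$1-2^{-n-1}=1-\frac{2n+7}{D_n}<e^{-(2n+6)/D_n}.$$
This certifies *safe*, so $K\le n+2$. □

## 8 Conclusion

A short proof that a policy is optimal can be much harder to find than to check. This paper has measured that gap for MDPs with dead ends. With a finite penalty and noisy costs, one rule for choosing tips makes LAO\* competitive with every sound planner that has the same heuristic, and its dependence on the penalty is optimal up to logarithmic factors. With an infinite penalty the gap is exponential for all planners, although it becomes polynomial again when every action has a noisy risk.

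Replacing an infinite penalty with a very large finite one does not avoid the difficulty, because the worst-case overhead grows almost linearly in $D$. The small effect of $D$ in the experiments of Kolobov et al. [2012] thus reflects their benchmarks and heuristics, and cannot be guaranteed in general.

Several questions remain open. Theorem 6 uses actions with many outcomes, and we do not know whether the factor $m$ is necessary under bounded branching. Theorems 3 and 4 require independent noise for each state-action pair, so they do not cover costs that are shared across states. Finally, our results are theoretical, and the practical performance of CLAO\* has yet to be evaluated.
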